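\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Om}{\Omega}
\newcommand{\tmun}{\widetilde{\mu}_n}
\newcommand{\tPn}{\widetilde{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sliding-Window Count Kernels:\\
A Short Proof of the Spectral-Gap Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One shift of a length-$n$ window of a stationary reversible Markov chain
defines a Markov kernel $\tPn$ on count vectors. Xiang, Xin and Zhang proved
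that $\Gap(\tPn)\ge p_*^4(1-\sqrt{\delta})^2/(4n)$, where $p_*>0$ is the
smallest entry of the underlying kernel $P$ and $\delta$ is its Dobrushin
coefficient. We give a short elementary proof of the stronger bound
\[
\Gap(\tPn)\ge\frac{p_*^2(1-\delta)^2}{n}.
\]
The proof rests on one identity: the conditional expectation of a count
statistic, as a function of the last revealed state, solves a Poisson equation
whose right-hand side is an average of one-shift increments. No coupling is
needed. The same identity extends the two-state bound of those authors to all
finite state spaces. A separate example shows that the numerator cannot be
replaced by a universal multiple of $\Gap(P)$.
\end{abstract}

\section{Introduction}

The spectral gap of a reversible Markov chain measures how well the variance
of a function is controlled by its change in one step. This paper concerns the
gap of a chain that records only how often each state occurs in a moving
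window.

Let $P=(p(x,y))_{x,y\in\Om}$ be a reversible kernel on a finite set $\Om$, and
let $X_1,X_2,\ldots$ be the stationary chain. Write $N(u)$ for the vector that
counts the occurrences of each state in a path $u$, and set
\[
Y_t:=N(X_{t+1},\ldots,X_{t+n}),
\qquad
\tPn(\eta,\xi):=\Pp(Y_1=\xi\mid Y_0=\eta).
\]
Xiang, Xin and Zhang~\cite{XXZ} introduced $\tPn$ as the \emph{conditionally
resampled sliding-window count kernel}. They showed that its gap has order
$1/n$ for each fixed $P$ with positive entries. The upper bound comes from a
linear test function. The lower bound is their main theorem, and our purpose is
to prove it more simply.

\subsection*{Background, main statement, and proof strategy}

The bound involves the smallest transition probability and the Dobrushin
coefficient,
\[
p_*:=\min_{x,y\in\Om}p(x,y),
\qquad
\delta:=\max_{x,y\in\Om}\frac12\sum_{z\in\Om}|p(x,z)-p(y,z)|.
\]

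\begin{theorem}[Spectral-gap lower bound]
\label{thm:main}
Suppose that $|\Om|\ge2$ and that $P$ is reversible with $p_*>0$. For all
$n\ge2$,
\[
\Gap(\tPn)\;\ge\;\frac{p_*^2(1-\delta)^2}{n}
\;\ge\;\frac{p_*^4(1-\sqrt{\delta})^2}{4n}.
\]
\end{theorem}

The last expression is the bound of \cite[Theorems~1.1 and~3.3]{XXZ}. The
second inequality holds because $p_*\le1$ and $\delta\le\sqrt\delta\le1$, so
only the first needs proof.

\paragraph{Proof strategy.}
Reveal the window one state at a time. Let $G_w(x)$ be the expected value of a
count statistic, given that the window begins with the path $w$ followed by the
state $x$. The variance of the statistic is a sum of $n$ averaged variances of
the functions $G_w$. Applying $P$ to $G_w$ deletes $x$ from the window and
appends a new state at the right end. Counts ignore order, so we may regard $x$
as standing at the left end, and then this operation is exactly one shift of
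the window. Hence the Dirichlet form of $\tPn$ controls $(I-P)G_w$. It remains
to recover $G_w$, up to a constant, from $(I-P)G_w$. That is a question about
functions on $\Om$, in which $n$ plays no role.

The only earlier proof known to us is that of \cite[Section~4]{XXZ}. It first
bounds the variance of an arbitrary function of the path by its coordinate
oscillations. This requires a maximal coupling of two futures, an interpolation
between them one coordinate at a time, and a domination estimate for the laws
of the interpolating paths. A second argument then compares the oscillations
with the Dirichlet form. We keep two ingredients of that proof: the martingale
decomposition in terms of $G_w$, and the idea of bringing a coordinate to the
left end at a cost of $p_*^{-2}$, which is done there by cyclic rotation. Our
new ingredient is the identity \eqref{eq:poisson} for $(I-P)G_w$. It removes
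the coupling, the interpolating paths, their domination estimate and the
coordinate oscillations.

The other tools are classical. For martingale bounds on general functions of a
Markov path, see Chazottes and Redig~\cite{CR} and Paulin~\cite{Paulin}. The
Poisson equation is a standard device for additive functionals~\cite{GL}, and
Chatterjee~\cite{Chatterjee} used it to prove concentration inequalities. The
contraction step in Proposition~\ref{prop:one-site} is due to
Dobrushin~\cite{Dobrushin}. Adamczak~\cite[Section~3.4]{Adamczak} exploited
permutation invariance in a different way, through regeneration, to obtain a
bounded-difference inequality for symmetric functions of a Markov chain.

\subsection*{Organization of the paper}

Sections~\ref{sec:notation} and~\ref{sec:kernel} fix notation and restate
Theorem~\ref{thm:main} as a Poincar\'e inequality. Section~\ref{sec:proof}
contains the whole proof. The last two sections are supplements.
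Section~\ref{sec:ratio} extends the i.i.d.\ and two-state lower bounds of
\cite{XXZ}, and Section~\ref{sec:comparison} treats the comparison with
$\Gap(P)/n$ proposed there.

\section{Notation and conventions}
\label{sec:notation}

Let $K$ be a kernel on a finite set, reversible with respect to a probability
measure $\rho$. Its Dirichlet form and spectral gap are
\[
\cE_K(f,f):=\ip{f}{(I-K)f}_\rho
=\frac12\sum_{x,y}\rho(x)K(x,y)\bigl(f(x)-f(y)\bigr)^2,
\quad
\Gap(K):=\inf_{\Var_\rho(f)>0}\frac{\cE_K(f,f)}{\Var_\rho(f)}.
\]
From now on $P$ satisfies the hypotheses of Theorem~\ref{thm:main}, and $\pi$
is its stationary distribution. Any two rows of $P$ overlap, so $\delta<1$.
Also $\pi(x)=\sum_y\pi(y)p(y,x)\ge p_*$.

We write paths as words, and concatenation as juxtaposition. For
$v=v_1\cdots v_k$ with $k\ge1$, let
\[
\mu(v):=\pi(v_1)\prod_{i=1}^{k-1}p(v_i,v_{i+1}),
\qquad
\mu_x(v):=p(x,v_1)\prod_{i=1}^{k-1}p(v_i,v_{i+1}).
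\]
These are the stationary probability of $v$ and the probability that $v$
follows the state $x$. The empty word has $\mu(\varnothing):=1$. Under $\E_x$,
the sequence $Z_0,Z_1,\ldots$ is a chain with kernel $P$ and $Z_0=x$.

\section{The count kernel and its Poincar\'e inequality}
\label{sec:kernel}

Let $\tmun$ be the law of $Y_0$. Reversing $X_1,\ldots,X_{n+1}$ preserves its
law and exchanges $Y_0$ with $Y_1$, so $\tPn$ is reversible with respect to
$\tmun$.

Given a real function $F$ on the count vectors of length-$n$ words, define
\[
H(u):=F(N(u))\quad(u\in\Om^n),
\qquad
D(s):=H(s_1\cdots s_n)-H(s_2\cdots s_{n+1})\quad(s\in\Om^{n+1}).
\]
Thus $H$ is invariant under permutations of the letters, and $D$ is its change
under one shift. Since $\tmun(\eta)\tPn(\eta,\xi)=\Pp(Y_0=\eta,Y_1=\xi)$,
\begin{equation}
2\,\cE_{\tPn}(F,F)=\E\bigl[(F(Y_0)-F(Y_1))^2\bigr]
=\sum_{s\in\Om^{n+1}}\mu(s)D(s)^2.
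\label{eq:energy}
\end{equation}
By the definition of the gap, Theorem~\ref{thm:main} is equivalent to the
following statement.

\begin{theorem}[Poincar\'e inequality]
\label{thm:poincare}
For all $n\ge2$ and all $F$,
\[
\Var_{\tmun}(F)\le\frac{n}{p_*^2(1-\delta)^2}\,\cE_{\tPn}(F,F).
\]
\end{theorem}

\section{Proof of the lower bound}
\label{sec:proof}

\subsection{Two estimates and the proof of the theorem}

The first estimate concerns functions of a single state.

\begin{proposition}[Variance bound on the state space]
\label{prop:one-site}
For every $G:\Om\to\mathbb R$ and every probability measure $\rho$ on $\Om$,
\[
\Var_\rho(G)\le\frac1{2(1-\delta)^2}\sum_{x\in\Om}\bigl((I-P)G(x)\bigr)^2.
\]
\end{proposition}

The second bounds the sum on the right for the conditional expectations
\[
G_w(x):=\E\bigl[H(X_1\cdots X_n)\bigm|X_1\cdots X_{j+1}=wx\bigr],
\qquad w\in\Om^j,\quad 0\le j<n.
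\]

\begin{proposition}[Control by one shift of the window]
\label{prop:shift}
For every $0\le j<n$,
\[
\sum_{w\in\Om^j}\mu(w)\sum_{x\in\Om}\bigl((I-P)G_w(x)\bigr)^2
\le\frac2{p_*^2}\,\cE_{\tPn}(F,F).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Consider the martingale $M_j:=\E[H(X_1\cdots X_n)\mid X_1,\ldots,X_j]$, and let
$\rho_w$ be the law of $X_{j+1}$ given $X_1\cdots X_j=w$. Under this
conditioning, $M_{j+1}=G_w(X_{j+1})$ and $M_j$ is its mean. Martingale
increments are orthogonal, so
\begin{equation}
\Var_{\tmun}(F)=\sum_{j=0}^{n-1}\E\bigl[(M_{j+1}-M_j)^2\bigr]
=\sum_{j=0}^{n-1}\sum_{w\in\Om^j}\mu(w)\Var_{\rho_w}(G_w).
\label{eq:martingale}
\end{equation}
By the two propositions, each of the $n$ inner sums is at most
$p_*^{-2}(1-\delta)^{-2}\cE_{\tPn}(F,F)$.
\end{proof}

\subsection{The variance estimate on the state space}

\begin{proof}[Proof of Proposition~\ref{prop:one-site}]
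We may assume that $G$ is nonconstant. After adding a constant to $G$, we have
$\max G=G(a)=r$ and $\min G=G(b)=-r$ for some $a\ne b$ and $r>0$. Then
$\Var_\rho(G)\le r^2$, and
\[
PG(a)-PG(b)\le r\sum_z|p(a,z)-p(b,z)|\le2\delta r.
\]
Hence $g:=(I-P)G$ satisfies $g(a)-g(b)\ge2(1-\delta)r$. Squaring gives
\[
4(1-\delta)^2r^2\le2g(a)^2+2g(b)^2\le2\sum_xg(x)^2.\qedhere
\]
\end{proof}

\subsection{From the Poisson equation to the Dirichlet form}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Put $k:=n-j\ge1$. By the Markov property,
\[
G_w(x)=\E_x\,H(wZ_0\cdots Z_{k-1}),
\qquad
PG_w(x)=\E_x\,H(wZ_1\cdots Z_k).
\]
In the first formula we may move the letter $Z_0=x$ in front of $w$, because
$H$ ignores order. The two arguments of $H$ are then the first $n$ and the last
$n$ letters of the word $xwZ_1\cdots Z_k$. Subtracting, we obtain the Poisson
equation
\begin{equation}
(I-P)G_w(x)=\E_x\,D(xwZ_1\cdots Z_k)=\sum_{v\in\Om^k}\mu_x(v)D(xwv).
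\label{eq:poisson}
\end{equation}

Next we compare $\mu(w)\mu_x(v)$ with the stationary weight of $xwv$. Using
$\pi(x)p(x,w_1)=\pi(w_1)p(w_1,x)$ and cancelling common factors, we find
\begin{equation}
\frac{\mu(xwv)}{\mu(w)\mu_x(v)}=
\begin{cases}
p(w_1,x)\,\dfrac{p(w_j,v_1)}{p(x,v_1)},& j\ge1,\\[3mm]
\pi(x),& j=0.
\end{cases}
\label{eq:weights}
\end{equation}
In both cases the ratio is at least $p_*^2$. Jensen's inequality applied to
\eqref{eq:poisson} therefore gives
\[
\sum_{w,x}\mu(w)\bigl((I-P)G_w(x)\bigr)^2
\le\sum_{x,w,v}\mu(w)\mu_x(v)D(xwv)^2
\le\frac1{p_*^2}\sum_{x,w,v}\mu(xwv)D(xwv)^2.
\]
As $(x,w,v)$ ranges over $\Om\times\Om^j\times\Om^k$, the word $xwv$ runs
through $\Om^{n+1}$ exactly once. By \eqref{eq:energy}, the last sum equals
$2\,\cE_{\tPn}(F,F)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{The i.i.d.\ and two-state bounds on a general state space}
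\label{sec:ratio}

Xiang, Xin and Zhang prove two further lower bounds by separate methods. In the
i.i.d.\ case they obtain the exact gap $1/n$ using the Efron--Stein inequality
\cite[Proposition~6.1]{XXZ}; as they note, this value also follows from Khare
and Zhou~\cite{KZ}. For $|\Om|=2$ they prove the theorem below by means of a
reflection bijection, the cycle lemma and a birth--death coupling
\cite[Theorem~7.1]{XXZ}. Using \eqref{eq:poisson} in $L^2(\pi)$ gives both
lower bounds at once, for any number of states. Set
\[
\alpha:=\min_{x,x',y\in\Om}\frac{p(x,y)}{p(x',y)}\in(0,1].
\]
In the i.i.d.\ case, $\alpha=\Gap(P)=1$.

\begin{theorem}[Comparison with the underlying gap]
\label{thm:ratio}
For all $n\ge2$,
\[
\Gap(\tPn)\ge\alpha^4\,\frac{\Gap(P)}{n}.
\]
\end{theorem}

\begin{proof}
Write $\gamma:=\Gap(P)$. Since $\pi$ is an average of the rows of $P$, we have
$\alpha\pi(y)\le p(x,y)\le\pi(y)/\alpha$. Consequently,
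\begin{equation}
\gamma\ge\alpha,
\qquad
\Var_{\rho_w}(G_w)\le\alpha^{-1}\Var_\pi(G_w),
\qquad
\mu(xwv)\ge\alpha^2\mu(w)\pi(x)\mu_x(v).
\label{eq:alpha}
\end{equation}
The first bound follows from $\cE_P(f,f)\ge\alpha\Var_\pi(f)$, the second from
$\rho_w\le\pi/\alpha$, and the third from \eqref{eq:weights}.

Fix $w\in\Om^j$ with $0\le j<n$, and put $k:=n-j$ and $G:=G_w$. Start the chain
$Z$ from $\pi$, and let
\[
D_w:=D(Z_0wZ_1\cdots Z_k)=H(wZ_0\cdots Z_{k-1})-H(wZ_1\cdots Z_k).
\]
Reversing $Z_0,\ldots,Z_k$ preserves its law and changes the sign of $D_w$.
Thus \eqref{eq:poisson} yields
\[
\cE_P(G,G)=\E[G(Z_0)D_w]=\tfrac12\,\E\bigl[(G(Z_0)-G(Z_k))D_w\bigr].
\]
Every eigenvalue $\lambda$ of $P$ satisfies
$1-\lambda^k\le(1-\lambda)/\alpha$. This is trivial for $\lambda=1$. It follows
from $1-\lambda\ge\gamma\ge\alpha$ when $0\le\lambda<1$, and from
$1-\lambda^k\le1-\lambda$ when $-1\le\lambda<0$. By Cauchy--Schwarz and the
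spectral theorem,
\[
\cE_P(G,G)^2\le\frac12\ip{G}{(I-P^k)G}_\pi\,\E[D_w^2]
\le\frac1{2\alpha}\,\cE_P(G,G)\,\E[D_w^2].
\]
Hence
\[
\Var_{\rho_w}(G_w)\le\frac{\cE_P(G,G)}{\alpha\gamma}
\le\frac{\E[D_w^2]}{2\alpha^2\gamma}.
\]
By \eqref{eq:energy} and the last bound in \eqref{eq:alpha},
$\sum_{w\in\Om^j}\mu(w)\E[D_w^2]\le2\alpha^{-2}\cE_{\tPn}(F,F)$. Each inner sum
in \eqref{eq:martingale} is therefore at most
$\cE_{\tPn}(F,F)/(\alpha^4\gamma)$.
\end{proof}

\section{The universal comparison problem}
\label{sec:comparison}

Sections~3.5 and~9 of \cite{XXZ} raise the possibility of a universal
comparison $\Gap(\tPn)\ge c\,\Gap(P)/n$. No absolute constant $c>0$ has this
property, even among strictly positive kernels. The reason is that on a large
sparse graph the counts typically determine the window up to reversal. The
window then slides back and forth diffusively, as in de Gennes's reptation
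model~\cite{deGennes}. We use an affine version of the polarity graph
of~\cite{ERS}.

\begin{proposition}[Failure of the universal comparison]
\label{prop:example}
There is a sequence of strictly positive symmetric kernels $P$, all with
$\Gap(P)\ge1/2$, along which $\limsup\Gap(\tPn)\le16/n^2$ for every fixed
$n\ge2$.
\end{proposition}

\begin{proof}
Let $q\ge4$ tend to infinity through powers of $2$, and take
$\Om=\mathbb F_q^2$. Call $(a,b)$ and $(a',b')$ adjacent if $b+b'=aa'$. Each
state has exactly one neighbour with each first coordinate, loops being
allowed. Let $A$ be the kernel that moves to a uniform neighbour, let $\Pi$ be
the kernel with uniform rows, and put
\[
P:=(1-q^{-1})A+q^{-1}\Pi.
\]
The entry of $A^2$ at $((a,b),(a',b'))$ is $q^{-2}$ if $a\ne a'$, and
$q^{-1}\mathbf 1_{\{b=b'\}}$ if $a=a'$. In other words,
$A^2=\Pi+q^{-1}(I-Q)$, where $Q$ is the orthogonal projection that averages
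over the second coordinate. So $A$ has norm at most $q^{-1/2}$ on functions of
mean zero, and $\Gap(P)\ge1-q^{-1/2}\ge1/2$.

Call a word an \emph{induced path} if its letters are distinct, and two of them
are adjacent exactly when they are consecutive. The rows of $A^2$, and hence
those of $P^t$ for $t\ge2$, are within $1/q$ of uniform in total variation.
Thus $X_i$ and $X_j$ are adjacent with probability at most $2/q$ when
$|i-j|\ge2$. Consecutive states fail to be adjacent with probability at most
$1/q$. All entries of $P$ are at most $1/q$, so $\Pp(X_i=X_j)\le1/q$ for
$i\ne j$. Therefore $X_1\cdots X_{n+1}$ is an induced path with probability
tending to one.

Let $f(a,b)$ equal $1$ for half of the values of $a$, and $-1$ for the others.
The first coordinates of the $X_i$ are independent and uniform, so the $f(X_i)$
are independent fair signs. Put $c_i:=\min(i,n+1-i)$ for $0\le i\le n+1$, and
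define
\[
F(N(u)):=\sum_{i=1}^nc_if(u_i)\qquad\text{for induced paths }u\in\Om^n,
\]
with $F:=0$ on all other count vectors. This is consistent, because two induced
paths with the same counts agree up to reversal and $c_i=c_{n+1-i}$. Since $F$
is bounded uniformly in $q$, and $\sum_ic_i\ge n^2/4$,
\[
\Var_{\tmun}(F)\to\sum_{i=1}^nc_i^2\ge\frac{n^3}{16},
\qquad
\cE_{\tPn}(F,F)\to\frac12\sum_{i=1}^{n+1}(c_i-c_{i-1})^2\le n.
\]
The variational definition of the gap gives the claim.
\end{proof}

The state space grows in this example. We do not know whether the comparison
holds with a constant that depends only on $|\Om|$.

\end{document}
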